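# A short proof of the asymptotic normality of the high order moments endpoint estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard, Guillou and Stupfler showed that their high order moments estimator of a finite endpoint is asymptotically Gaussian in the Weibull max-domain of attraction, under a second order condition and two conditions on the growth of the order of the moments. We give a short, self-contained proof of this theorem under the same hypotheses. Once the distances to the endpoint are rescaled, the estimator linearizes into a sum of independent terms which are uniformly small. One inequality on the survival function controls both its bias and its variance, and Lindeberg's theorem concludes. With the corresponding growth conditions, the proof also covers the Hall class, without any smoothness assumption.

**AMS Subject Classifications:** 62G32, 62G20, 60F05.

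**Keywords:** Endpoint estimation, high order moments, tail empirical measure, asymptotic normality.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations of a random variable $X$ with survival function $\overline F$ and unknown right endpoint $\theta<\infty$. Given $a>0$ and a deterministic positive sequence $p_n\to\infty$, Girard *et al.* (2012b) estimate $\theta$ by

$$\widehat\theta_n:=\frac1a\left\{\ln\frac{\widehat\mu_{(a+1)(p_n+1)}}{\widehat\mu_{(a+1)p_n}}-\ln\frac{\widehat\mu_{p_n+1}}{\widehat\mu_{p_n}}\right\},\qquad \widehat\mu_p:=\frac1n\sum_{i=1}^n e^{pX_i}.\tag{1}$$

High order moments have also been used for the endpoint of a positive variable (Girard *et al.*, 2012a) and for frontiers (Girard and Jacob, 2008; Girard *et al.*, 2012c). Limit laws for a single power sum with a diverging exponent are studied in Schlather (2001) and Janssen (2010).

The main result of Girard *et al.* (2012b), their Theorem 3, is the asymptotic normality of $\widehat\theta_n$. The difficulty is that the fluctuations of $\widehat\mu_{p_n}$ and $\widehat\mu_{p_n+1}$ cancel to first order in their ratio. The original proof, which is the only one we know of, expands each moment $\mathbb E(e^{pX})$ and follows this cancellation through the remainders. It needs estimates of their first differences for the bias and of their second differences for the variance, for which the reader is referred to Girard *et al.* (2012a). Two more lemmas provide the third moments required by Lyapounov's theorem.

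Here the cancellation is performed before any expectation is taken. As a function of $z=p_n(\theta-X)$, the normalized difference of two neighboring powers is an explicit difference quotient, which is bounded, together with its derivative, by a fixed multiple of $e^{-z/2}$. Differences of remainders and third moments are then no longer needed, and neither is a separate study of the consistency or of the bias.

The tools are classical. We use the tail empirical measure (see Resnick, 2007), and our Lemma 2 is an elementary relative of the central limit theorems for tail array sums of Rootzén *et al.* (1998). Our Lemma 1 is in the spirit of Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6) and of Drees' inequalities (see de Haan and Ferreira, 2006, Appendix B). The boundedness of a similar rescaled difference was used by Girard *et al.* (2012c) to apply Bernstein's inequality to a frontier estimator. None of these results is assumed below. The theorem is stated and proved in Section 2, and the two lemmas are proved in the Appendix.

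## 2 Main results

The hypotheses are those of Girard *et al.* (2012b).

$(A_1)$ There are $\alpha>0$ and a function $L$, slowly varying at infinity, such that $\overline F(\theta-y)=y^\alpha L(1/y)$ for all $y>0$.

$(A_2)$ For some $c>0$ and all $x>0$, $L(x)=c\exp\left(\int_1^x\eta(t)\,t^{-1}dt\right)$. The function $\eta$ is bounded, continuously differentiable on $(0,\infty)$, not identically zero and ultimately monotonic, and $|\eta'|$ is regularly varying. As $x\to\infty$, $\eta(x)\to0$ and $x\eta'(x)/\eta(x)\to\nu$ for some $\nu\le0$.

The last limit presupposes that $\eta(x)\ne0$ for large $x$.

**Theorem 1** (Girard *et al.*, 2012b, Theorem 3). *Suppose that $(A_1)$ and $(A_2)$ are satisfied, and let $p_n\to\infty$ be such that $np_n^{-\alpha}L(p_n)\to\infty$ and $np_n^{-\alpha}L(p_n)\eta^2(p_n)\to0$. Set $v_n=\sqrt{nL(p_n)}\,p_n^{1-\alpha/2}$. Then $v_n(\widehat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,V(\alpha,a))$, where*

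$$V(\alpha,a)=\frac{\alpha+1}{a^2\,\Gamma(\alpha)}\left[2^{-\alpha-2}-2\frac{(a+1)^{\alpha+1}}{(a+2)^{\alpha+2}}+2^{-\alpha-2}(a+1)^\alpha\right].$$

**Proof.** Let $b=a+1$ and $k_n=np_n^{-\alpha}L(p_n)$, so that $v_n=p_n\sqrt{k_n}$. Define

$$Z_{n,i}=p_n(\theta-X_i),\qquad \Lambda_n(f)=\frac1{k_n}\sum_{i=1}^nf(Z_{n,i}),\qquad \Lambda(f)=\int_0^\infty f(z)\,\alpha z^{\alpha-1}dz.$$

By $(A_1)$, $(n/k_n)\,\mathbb P(Z_{n,1}<z)=z^\alpha L(p_n/z)/L(p_n)$. Since $\sqrt{k_n}\,\eta(p_n)\to0$, Lemma 1 gives, for some $m>0$,

$$\sup_{z>0}\ \frac1{1+z^m}\left|\frac n{k_n}\mathbb P(Z_{n,1}<z)-z^\alpha\right|=\mathrm o\big(k_n^{-1/2}\big).\tag{2}$$

By Lemma 2, it follows that

$$\sqrt{k_n}\,\big(\Lambda_n(f_n)-\Lambda(f_n)\big)\xrightarrow{d}\mathcal N\big(0,\Lambda(f^2)\big)\tag{3}$$

whenever the $f_n$ are continuously differentiable on $[0,\infty)$ and satisfy

$$f_n\to f\ \text{ pointwise},\qquad |f_n(z)|+|f_n'(z)|\le Ce^{-z/2},\tag{4}$$

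with $C$ independent of $n$ and $z$.

We first express the estimator in terms of $\Lambda_n$. For $t>0$, let

$$\varphi_t(z)=\frac{t^\alpha e^{-tz}}{\Gamma(\alpha+1)},\qquad g_{n,t}=p_n\big(\varphi_{t(1+1/p_n)}-\varphi_t\big).$$

Then $\Lambda(\varphi_t)=1$ for every $t$, and hence $\Lambda(g_{n,t})=0$. The identity $\widehat\mu_{tp_n}=(k_n/n)\,\Gamma(\alpha+1)\,t^{-\alpha}e^{tp_n\theta}\Lambda_n(\varphi_t)$, used at $t$ and at $t(1+1/p_n)$, yields

$$\ln\frac{\widehat\mu_{t(p_n+1)}}{\widehat\mu_{tp_n}}=t\theta-\alpha\ln\left(1+\frac1{p_n}\right)+\ln(1+U_{n,t}),\qquad U_{n,t}:=\frac{\Lambda_n(g_{n,t})}{p_n\,\Lambda_n(\varphi_t)}.$$

The middle term does not depend on $t$. Taking $t=b$ and $t=1$ and substituting in (1), we obtain

$$a(\widehat\theta_n-\theta)=\ln(1+U_{n,b})-\ln(1+U_{n,1}).\tag{5}$$

We next linearize (5). Let $t\in\{1,b\}$, and assume without loss of generality that $p_n\ge1$. With $g_s(z):=s\,\partial_s\varphi_s(z)=(\alpha-sz)\varphi_s(z)$, we have

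$$g_{n,t}(z)=\int_0^1\frac{g_{t(1+u/p_n)}(z)}{1+u/p_n}\,du.$$

Uniformly in $s\in[1,2b]$, $|g_s(z)|+|g_s'(z)|$ is at most a constant times $(1+z)e^{-z}$. Hence $(g_{n,t})$ satisfies (4) with limit $g_t$. The constant sequence $(\varphi_t)$ also satisfies (4). Thus (3) shows that $\sqrt{k_n}\,\Lambda_n(g_{n,t})=\mathrm O_{\mathbb P}(1)$ and $\Lambda_n(\varphi_t)\xrightarrow{\mathbb P}1$, so that

$$v_nU_{n,t}=\sqrt{k_n}\,\Lambda_n(g_{n,t})+\mathrm o_{\mathbb P}(1)=\mathrm O_{\mathbb P}(1).$$

Since $v_n\to\infty$ and $\ln(1+u)=u+\mathrm O(u^2)$ as $u\to0$, (5) and (3) give

$$a\,v_n(\widehat\theta_n-\theta)=\sqrt{k_n}\,\Lambda_n(g_{n,b}-g_{n,1})+\mathrm o_{\mathbb P}(1)\xrightarrow{d}\mathcal N\big(0,\Lambda((g_b-g_1)^2)\big).$$

It remains to compute the variance. Expanding $(\alpha-sz)(\alpha-tz)$ and evaluating the three Gamma integrals, we find

$$\Lambda(g_sg_t)=\frac{(st)^\alpha}{\Gamma(\alpha+1)(s+t)^\alpha}\left[\alpha^2-\alpha^2+\frac{\alpha(\alpha+1)\,st}{(s+t)^2}\right]=\frac{\alpha+1}{\Gamma(\alpha)}\,\frac{(st)^{\alpha+1}}{(s+t)^{\alpha+2}}.$$

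Therefore $\Lambda(g_1^2)-2\Lambda(g_1g_b)+\Lambda(g_b^2)=a^2V(\alpha,a)$. ∎

Condition $(A_2)$ was used only to obtain (2), which involves no derivative of $L$. The same proof thus applies to the class of Hall (1982), in which $\overline F$ may be discontinuous. This class was considered for frontier estimation in Girard *et al.* (2012c).

**Corollary 1.** *Suppose that $(A_1)$ holds with $L(t)=c+\mathrm O(t^{-\beta})$ as $t\to\infty$, where $c,\beta>0$. If $np_n^{-\alpha}\to\infty$ and $np_n^{-\alpha-2\beta}\to0$, then the conclusion of Theorem 1 holds.*

**Proof.** Since $0\le L(t)=t^\alpha\overline F(\theta-1/t)\le t^\alpha$, a bound $|L(t)-c|\le Ct^{-\beta}$ holds on the whole of $(0,\infty)$. Hence $|L(p_n/z)-L(p_n)|\le Cp_n^{-\beta}(1+z^\beta)$ for all $z>0$. As $L(p_n)\to c$, we get $k_n\to\infty$ and (2) with $m=\alpha+\beta$. The rest of the proof is unchanged. ∎

## 3 Appendix: Auxiliary results

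The first lemma compares the rescaled survival function with $z^\alpha$ on the whole half-line.

**Lemma 1.** *Under $(A_1)$ and $(A_2)$, there are $C,m,t_0>0$ such that, for all $p\ge t_0$ and $z>0$,*

$$z^\alpha\left|\frac{L(p/z)}{L(p)}-1\right|\le C\,|\eta(p)|\,(1+z^m).$$

**Proof of Lemma 1.** Let $R(t)=t|L'(t)|=L(t)|\eta(t)|$ and $\kappa=1-\nu>0$. For large $t$, $R(t)$ is positive and

$$\frac{tR'(t)}{R(t)}=\eta(t)+\frac{t\eta'(t)}{\eta(t)}\to\nu\in(-\kappa,\alpha).$$

Hence there is $t_0>0$ such that, on $[t_0,\infty)$, $R$ is positive, $t^{-\alpha}R(t)$ decreases and $t^\kappa R(t)$ increases. Moreover, $R$ is bounded on $(0,t_0]$, because $\eta$ is bounded and $L(t)=t^\alpha\overline F(\theta-1/t)\le t^\alpha$.

Let $K=\sup_{(0,t_0]}R/R(t_0)\ge1$ and $p\ge t_0$. Then $t^{-\alpha}R(t)\le p^{-\alpha}R(p)$ for $t\ge p$, and $t^\kappa R(t)\le Kp^\kappa R(p)$ for $0<t\le p$. In other words, $R(p/s)\le R(p)s^{-\alpha}$ for $0<s\le1$, and $R(p/s)\le KR(p)s^\kappa$ for $s\ge1$. Consequently,

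$$|L(p/z)-L(p)|\le\left|\int_1^zR(p/s)\,\frac{ds}s\right|\le R(p)\left(\frac{z^{-\alpha}}\alpha+\frac{Kz^\kappa}\kappa\right).$$

Multiplying by $z^\alpha/L(p)$ gives the result with $m=\alpha+\kappa$. ∎

The second lemma uses Lindeberg's theorem (Billingsley, 1979, Section 27) in the following form. Suppose that, for each $n$, the variables $W_{n,1},\ldots,W_{n,n}$ are independent, centered and bounded in absolute value by a constant $c_n\to0$. If $\sum_i\mathrm{Var}(W_{n,i})\to\sigma^2<\infty$, then $\sum_iW_{n,i}\xrightarrow{d}\mathcal N(0,\sigma^2)$. When $\sigma=0$, this follows from Chebyshev's inequality.

**Lemma 2.** *With the notation of the proof of Theorem 1, suppose that $k_n\to\infty$ and that (2) holds. Then (3) holds for every sequence of continuously differentiable functions $f_n$ on $[0,\infty)$ satisfying (4).*

**Proof of Lemma 2.** Write $Z=Z_{n,1}$, and let $h_n$ be either $f_n$ or $f_n^2$. By (4), $h_n$ vanishes at infinity and $|h_n'(z)|\le C'e^{-z/2}$, with $C'$ independent of $n$. Thus

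$$h_n(Z)=-\int_0^\infty h_n'(z)\,\mathbf 1_{\{Z<z\}}\,dz\qquad\text{and}\qquad\Lambda(h_n)=-\int_0^\infty h_n'(z)\,z^\alpha\,dz.$$

Fubini's theorem and (2) then give

$$\frac n{k_n}\mathbb E\,h_n(Z)-\Lambda(h_n)=-\int_0^\infty h_n'(z)\left[\frac n{k_n}\mathbb P(Z<z)-z^\alpha\right]dz=\mathrm o\big(k_n^{-1/2}\big).\tag{6}$$

The variables $W_{n,i}=[f_n(Z_{n,i})-\mathbb Ef_n(Z)]/\sqrt{k_n}$ are independent, centered and bounded by $2C/\sqrt{k_n}\to0$. By (6) with $h_n=f_n$,

$$\sqrt{k_n}\,\big(\Lambda_n(f_n)-\Lambda(f_n)\big)=\sum_{i=1}^nW_{n,i}+\mathrm o(1).$$

Dominated convergence gives $\Lambda(f_n)\to\Lambda(f)$ and $\Lambda(f_n^2)\to\Lambda(f^2)$. Also $k_n/n\to0$, since (2) implies $\liminf n/k_n\ge z^\alpha$ for every $z>0$. Using (6) for both choices of $h_n$, we obtain

$$\sum_{i=1}^n\mathrm{Var}(W_{n,i})=\frac n{k_n}\mathbb Ef_n^2(Z)-\frac{k_n}n\left[\frac n{k_n}\mathbb Ef_n(Z)\right]^2\to\Lambda(f^2),$$

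and Lindeberg's theorem yields (3). ∎
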